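\documentclass[oneside,11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\proofof}[1]{\bigskip\noindent\textbf{\large Proof of #1}.}

\title{\bf Compromise-based Random Utility Models,\\ Four Alternatives at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A compromise-based Random Utility Model randomizes over the rankings obtained from one preference by sending its $i$ best alternatives to the bottom, in reverse order. The characterizations of \citet{Petralia} either assert the existence of this preference or take it as given. We give one that does neither. If all pairs and triples are observed, a regular stochastic choice is compromise-based exactly when, for every four alternatives, the choices from their pairs and triples are. Three alternatives are not enough. If four-item menus are also observed, the model is equivalent to regularity and two axioms that mention no order. The characterization is stable: if the pairs and triples of every four alternatives can be fitted with error $\delta$, then a single model fits all pairs and triples with error $29\delta$, however large the ground set is. One further observable term controls the larger menus. On the same data a best fit can be approximated within a factor $13$ in polynomial time, whereas any fixed factor below $2$ is NP-hard. If some triples are missing, even the exact test is NP-complete.
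\end{abstract}

\section*{Introduction}

A decision maker (DM) who is torn between taste and health, or between profit and fairness, may give up the options she likes most. \citet{Petralia} models this conflict by letting her demote the first $i$ items of her preference to the last $i$ positions, in reverse order. When $i$ is random, the resulting behavior is a \emph{compromise-based Random Utility Model} (compromise-based RUM).

The preference in this model is not observed. Petralia's main theorem states that a stochastic choice on all menus is compromise-based if and only if there exists a linear order along which every choice probability is a prescribed sum of probabilities from the ground set. His second theorem gives three behavioral axioms, but only for an order that is known in advance. It is thus natural to ask which restrictions the model places on the data alone, and whether data that nearly satisfy them are nearly explained by the model. Two examples show the difficulties.

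\begin{example}[\textit{Triples vs quadruples}]\label{ex:triples}
Let $X=\{a,b,c,d\}$. The DM maximizes each of the rankings $abcd$, $bacd$, $cdab$, and $dcab$ with probability $1/4$, and generates the following data.
\begin{center}\small
\begin{tabular}{cccccccccccc}
\hline
 & $X$ & $abc$ & $abd$ & $acd$ & $bcd$ & $ab$ & $ac$ & $ad$ & $bc$ & $bd$ & $cd$\\
\hline
$a$ & .25 & .25 & .25 & .5 & 0 & .75 & .5 & .5 & 0 & 0 & 0\\
$b$ & .25 & .25 & .25 & 0 & .5 & .25 & 0 & 0 & .5 & .5 & 0\\
$c$ & .25 & .5 & 0 & .25 & .25 & 0 & .5 & 0 & .5 & 0 & .75\\
$d$ & .25 & 0 & .5 & .25 & .25 & 0 & 0 & .5 & 0 & .5 & .25\\
\hline
\end{tabular}
\end{center}
The choices within $abc$ are explained by the preference $c\rhd a\rhd b$, with $i=0,1,2$ drawn with probabilities $1/2,1/4,1/4$. The same weights explain the other triples, with the preferences $dab$, $acd$, and $bcd$. However, the best item of a compromise-based DM has the same probability in all the nonsingleton menus containing it, and no item of $X$ does.
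\end{example}

\begin{example}[\textit{Small violations vs large errors}]\label{ex:unstable}
A DM has a preference $\rhd$ on $n\geq4$ items. Before she chooses, an item drawn uniformly from the ground set catches her eye and jumps to the top. In each menu, every item but the $\rhd$-best one is then selected with probability $1/n$.

Petralia's three axioms say that the probability of a removed item passes entirely to the next available item in $\rhd$, or to the previous one if there is no next. Here this is exactly true when the best item of the menu is removed, and any other item carries probability $1/n$. So every equality in the axioms holds up to $1/n$. Nevertheless, the overall best item has probability $1-2/n$ in every triple containing it, and $1/n$ in the ground set. In a compromise-based RUM the latter probability equals one of the former (Lemma~\ref{lem:graded}). Hence every compromise-based RUM misses some choice probability by at least $\frac12-\frac{3}{2n}$.
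\end{example}

We make three contributions, for data that include all pairs and triples. First, we show that, under regularity, the obstruction in Example~\ref{ex:triples} is as large as an obstruction need be: any failure of the model shows up on four alternatives. When four-item menus are observed, this gives an axiomatization without an order. Second, the new characterization does not suffer from the problem in Example~\ref{ex:unstable}. The distance of the data from the model is determined, up to a universal factor, by the worst fit on four alternatives and by one explicit statistic of the larger menus. Third, we identify the preference from noisy data, up to two candidates, whenever some binary choice is far from deterministic relative to the noise.

Section~\ref{sec:prelim} fixes the notation and recalls the model. Section~\ref{sec:main} presents the characterization, its stability, identification, and the limits of these results. Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:end} concludes. Proofs are in the Appendix.

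\section{Preliminaries}\label{sec:prelim}

The ground set $X$ is finite and has $n\geq4$ items. Its nonempty subsets are \emph{menus}; we write $xy$ and $xyz$ for pairs and triples. A \emph{domain} is a family $\D$ of menus. It is \emph{rich} if it contains every menu with at most three items. A \emph{stochastic choice} $\rho$ on $\D$ assigns to each $A\in\D$ a probability distribution $\rho(\cdot,A)$ on $A$. It is \emph{regular} if $\rho(x,A)\leq\rho(x,B)$ whenever $x\in B\subseteq A$ and $A,B\in\D$.

For the observed choice $\rho$ and distinct items $x,y,z$, put
\[
p(x,y)=\rho(x,xy),\qquad \mu(x,y)=\min\{p(x,y),p(y,x)\},\qquad [xyz]_\rho=\rho(y,yz)-\rho(y,xyz).
\]
The last quantity is the probability that $y$ gains when $x$ leaves the triple. It is one of the polynomials of \citet{BM}. Given a strict linear order $\rhd$, we say that $x$ \emph{precedes} $y$ if $x\rhd y$, and we speak accordingly of the \emph{first} and \emph{last} item of a menu.

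\begin{definition}[\citealp{Petralia}]
Let $x_1\rhd\dots\rhd x_n$ and $0\leq i\leq n-1$. The \emph{$i$-th compromise} $\rhd_i$ ranks the items as $x_{i+1},\dots,x_n,x_i,\dots,x_1$. A stochastic choice $\rho$ on $\D$ is a \emph{compromise-based RUM} if there are a linear order $\rhd$ and a distribution $Pr$ on its compromises such that, whenever $x\in A\in\D$,
\[
\rho(x,A)=Pr\{\rhd_i : x\text{ is the first item of $A$ in }\rhd_i\}.
\]
\end{definition}

It is convenient to work with cumulative weights.

\begin{definition}
A \emph{graded order} on $Y\subseteq X$ is a pair $(\rhd,F)$, where $\rhd$ is a linear order on $Y$, and $F\colon Y\to[0,1]$ satisfies $F(x)\leq F(y)$ whenever $x\rhd y$. It \emph{generates} the choice $\sigma$ defined, for each menu $A=\{a_1\rhd\dots\rhd a_m\}\subseteq Y$, by
\begin{equation}\label{eq:sigma}
\sigma(a_j,A)=F(a_j)-F(a_{j-1})\quad(j<m),\qquad \sigma(a_m,A)=1-F(a_{m-1}),
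\end{equation}
where $F(a_0)=0$. We call $F(x)$ the \emph{grade} of $x$.
\end{definition}

Restricting a graded order to a subset does not change the choices it generates there. Part (a) of the next lemma restates Corollary~1 of \citet{Petralia}.

\begin{lemma}\label{lem:graded}
\begin{enumerate}[\rm(a)]
\item A stochastic choice is a compromise-based RUM with preference $\rhd$ if and only if it agrees on its domain with the choice $\sigma$ generated by some graded order $(\rhd,F)$.
\item Any such $\sigma$ is regular. If $x\in A$ and $|A|\geq3$, then $\sigma(x,A)$ is the minimum of $\sigma(x,T)$ over the triples $T$ with $x\in T\subseteq A$.
\item If $x\rhd y\rhd z$, then $[xyz]_\sigma=F(x)$, $[zyx]_\sigma=1-F(y)$, and $[xzy]_\sigma=[zxy]_\sigma=[yxz]_\sigma=0$.
\end{enumerate}
\end{lemma}

\section{Compromise-based RUMs with an unknown preference}\label{sec:main}

\subsection{Characterization}

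The best item of a compromise-based DM has two observable features. Its probability does not depend on which rivals it faces, and passes to a single rival when it is removed. Both appear in \citet{Petralia}, in his algorithm and in his axiom of persistent compromise. We detach them from the order.

\begin{definition}
Let $A$ be a menu with $|A|\geq2$, all of whose submenus are observed. An item $x\in A$ is an \emph{anchor} of $A$ if $\rho(x,B)=\rho(x,A)$ whenever $x\in B\subseteq A$ and $|B|\geq2$. An item $y\in A\setminus x$ is an \emph{heir} of $x$ in $A$ if $\rho(y,B\setminus x)=\rho(y,B)+\rho(x,B)$ whenever $\{x,y\}\subseteq B\subseteq A$.
\end{definition}

\begin{definition}
A stochastic choice satisfies
\begin{itemize}
\item[-] \emph{anchoring} if every menu with three or four items has an anchor;
\item[-] \emph{succession} if, whenever $x$ is an anchor of a menu $A$ with three or four items, some heir of $x$ in $A$ is an anchor of $A\setminus x$.
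\end{itemize}
\end{definition}

Anchoring asks that each small menu contain an item that is accepted or rejected on its own merits. Succession asks that, when this item is withdrawn, another one take over both its probability and its role.

\begin{theorem}\label{thm:char}
Let $\rho$ be a stochastic choice on a rich domain $\D$. Conditions {\rm(i)} and {\rm(ii)} below are equivalent. If $\D$ contains all four-item menus, they are also equivalent to {\rm(iii)}.
\begin{enumerate}[\rm(i)]
\item $\rho$ is a compromise-based RUM.
\item $\rho$ is regular and, for every four-item set $Y$, the choices from the pairs and triples in $Y$ agree with some compromise-based RUM on $Y$.
\item $\rho$ satisfies regularity, anchoring, and succession.
\end{enumerate}
\end{theorem}

Condition (ii) does not ask the preferences used for different sets $Y$ to be compatible, and they need not be unique. Nor does it assume that $\rho$ is a RUM. By Example~\ref{ex:triples}, four cannot be lowered to three, even for RUMs in which every available item has positive probability.

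\begin{remark}
The three axioms are independent. Example~\ref{ex:triples} violates only anchoring. The equal mixture of the rankings $abcd$ and $abdc$ violates only succession, since $b$ has no heir in $bcd$. Finally, let the DM maximize the ranking $dcba$, except that she picks $c$ from $\{a,b,c,d\}$. The only anchor of this menu is $a$, and $b$ is an heir of $a$ and an anchor of $bcd$. So only regularity fails.
\end{remark}

\subsection{Degree of misfit}

Observed frequencies seldom satisfy equalities. We therefore measure how far they are from the model, both globally and locally.

\begin{definition}
Let $\rho$ be a stochastic choice on a rich domain $\D$. Its \emph{degree of misfit} is
\[
d(\rho)=\min_\sigma\ \max_{x\in A\in\D}|\rho(x,A)-\sigma(x,A)|,
\]
where $\sigma$ ranges over the compromise-based RUMs on $X$. Its \emph{local misfit} is
\[
\delta(\rho)=\max_{|Y|=4}\ \min_{\sigma}\ \max_{x\in A\subseteq Y,\ |A|\leq3}|\rho(x,A)-\sigma(x,A)|,
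\]
where $\sigma$ ranges over the compromise-based RUMs on $Y$. Its \emph{large-menu gap} is
\[
\gamma(\rho)=\max_{x\in A\in\D,\ |A|\geq3}\ \Big|\rho(x,A)-\min_{x\in T\subseteq A,\ |T|=3}\rho(x,T)\Big|.
\]
\end{definition}

The degree of misfit involves all $n!$ preferences. The local misfit needs only $24$ small linear programs for each four-item set. The large-menu gap is read directly from the data, and vanishes if no menu with more than three items is observed.

\begin{theorem}\label{thm:stable}
Every stochastic choice $\rho$ on a rich domain satisfies
\[
\max\Big\{\delta(\rho),\frac{\gamma(\rho)}2\Big\}\ \leq\ d(\rho)\ \leq\ 29\,\delta(\rho)+\gamma(\rho).
\]
\end{theorem}

Thus local errors do not accumulate. The constants are independent of $n$, and no probability has to be bounded away from zero. The term $\gamma(\rho)$ is needed even for regular choices: in Example~\ref{ex:unstable} we have $\delta(\rho)\leq2/n$, whereas $d(\rho)\geq\frac12-\frac3{2n}$.

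\begin{remark}
Suppose that $\D$ consists of the menus with at most three items, and that $\hat\rho$ records the frequencies of $N$ independent choices from each. Fix $\kappa\in(0,1)$ and let $t=\sqrt{\ln(n^3/\kappa)/(2N)}$. There are at most $n^3/2$ frequencies to control, counting one for each pair and three for each triple. By the inequality of \citet{Hoeffding}, each is off by more than $t$ with probability at most $2e^{-2Nt^2}$. So $|\delta(\hat\rho)-\delta(\rho)|\leq t$ with probability at least $1-\kappa$. Rejecting the model when $\delta(\hat\rho)>t$ is therefore a test of level $\kappa$. By Theorem~\ref{thm:stable}, it has power at least $1-\kappa$ against every $\rho$ with $d(\rho)>58t$.
\end{remark}

\subsection{Identification}

On exact and complete data, a nondeterministic compromise-based RUM is explained by at most two preferences \citep[Theorem~3 and Lemma~4]{Petralia}. This conclusion survives noise, and the two candidates have a closed form.

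\begin{definition}
Given distinct $a,b\in X$, let
\[
U=\big\{x\in X\setminus\{a,b\}:[bax]_\rho>\tfrac25\,p(b,a)\big\},\qquad W=X\setminus(U\cup\{a\}).
\]
The relation $\rhd^{ab}$ places $U$ before $a$, and both before $W$. For distinct $x,y\in U$, it sets $x\rhd^{ab}y$ if $[byx]_\rho>[bxy]_\rho$. For distinct $x,y\in W$, it sets $x\rhd^{ab}y$ if $[axy]_\rho>[ayx]_\rho$.
\end{definition}

\begin{theorem}\label{thm:id}
Let $\rho$ be a stochastic choice on a rich domain, let $\eps\geq0$, and assume that $\mu(a,b)>5\eps$. If a compromise-based RUM with preference $\rhd$ is within $\eps$ of $\rho$ on all pairs and triples, then $\rhd$ is either $\rhd^{ab}$ or $\rhd^{ba}$.
\end{theorem}

The two candidates are computed from $O(n^2)$ menus. Individual compromises may have weights far below the noise level, or no weight at all. When no pair meets the hypothesis, the data are close to the maximization of a single ranking, and we obtain the following guarantee.

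\begin{corollary}\label{cor:alg}
Given rational data $\rho$ on a rich domain, one can find in polynomial time a compromise-based RUM within $13\,d(\rho)$ of $\rho$. It is a best fit whenever $\mu(a,b)>5\,d(\rho)$ for some pair. Both claims remain true if distances, including $d(\rho)$, are measured by the largest total variation distance over the observed menus.
\end{corollary}

\subsection{Limits of local tests}

Richness cannot be dropped from Theorem~\ref{thm:char}. Let $X=\mathbb Z/n\mathbb Z$, and let every pair be split evenly. Suppose that the only observed triples are $\{i-1,i,i+1\}$, from which $i-1$ and $i+1$ are each chosen with probability $1/2$. These data are regular. After any item is deleted, they are generated by the remaining path with all grades equal to $1/2$. They are not compromise-based on $X$, because no item can be first. The next result strengthens this observation, and shows that the constants above cannot be brought below $2$.

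\begin{theorem}\label{thm:limits}
\begin{enumerate}[\rm(a)]
\item It is NP-complete to decide whether rational data on all pairs and some triples form a compromise-based RUM.
\item Fix $0<\eps<1/3$. For data on all the menus with at most three items, it is NP-hard to distinguish $d(\rho)\leq1/3$ from $d(\rho)\geq2/3-\eps$.
\item For all $k\geq4$ and $\eps>0$, there are a ground set and data $\rho$ on all its menus with at most three items such that $d(\rho)\geq2/3-\eps$, although the restriction of $\rho$ to any $k$ items is within $1/3$ of a compromise-based RUM.
\end{enumerate}
\end{theorem}

\section{Relation with the literature}\label{sec:lit}

The closest work is \citet{Petralia}, to which the model and formula~\eqref{eq:sigma} are due. His Theorem~1 quantifies over linear orders, and his Theorem~2 fixes one. His revealed preference algorithm builds the order one item at a time, by checking exact equalities on all menus. Theorem~\ref{thm:char} replaces these conditions with regularity and requirements on at most four items. He also suggests handling noise by searching for the orders that least violate his equalities. Theorems~\ref{thm:stable} and~\ref{thm:limits} and Corollary~\ref{cor:alg} show how well the distance from the model can be estimated without such a search.

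Compromises are single peaked along the underlying preference, so the model belongs to the single-crossing RUMs of \citet{ABL}. Their main characterization takes the order as given, and combines regularity with a condition on triples. We use regularity in a similar way to pass from small menus to large ones. The main work here is to find the order.

The idea of trading an unknown order for conditions on a few alternatives comes from social choice. \citet{BH} characterize single-peaked profiles by excluding configurations on three and four alternatives, and \citet{BCW} obtain a result of the same kind for single-crossing profiles. \citet{Valkanova} shows how several domains, including the single-peaked one, can be revealed from stochastic choice. Single-peakedness does not force the support of a RUM to consist of compromises on one preference, so a separate argument is needed here. That argument must also cover data that are not RUMs, and that satisfy the local conditions only approximately.

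Finding an order that best explains noisy data is a seriation problem. For Robinson dissimilarities, \citet{CS} give a constant-factor approximation in the supremum norm. Corollary~\ref{cor:alg} is a guarantee of this type for a different model. Our hardness results start from the betweenness problem of \citet{Opatrny}. The coloring argument for lexicographic powers, used in Theorem~\ref{thm:limits}, is a standard device of Ramsey theory.

\section{Concluding remarks}\label{sec:end}

When all pairs and triples are observed, the empirical content of compromise-based RUMs consists of regularity and restrictions on four alternatives. Together with the large-menu gap, these restrictions also measure the distance from the model, up to a factor that does not grow with the ground set.

We have not determined the best constants. The optimal coefficient of $\delta(\rho)$ in Theorem~\ref{thm:stable} lies between $2$ and $29$. Unless $\mathrm P=\mathrm{NP}$, the best approximation ratio attainable in polynomial time lies between $2$ and $13$. We also leave open whether a bound like that of Theorem~\ref{thm:stable} holds when only pairs are observed.

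\section*{Appendix: Proofs}

\proofof{Lemma~\ref{lem:graded}}
(a) Let $x_1\rhd\dots\rhd x_n$. From a menu $A$, the compromise $\rhd_i$ selects the first item with index greater than $i$ or, if there is none, the last item of $A$. This gives \eqref{eq:sigma} with $F(x_j)=\sum_{i<j}Pr(\rhd_i)$. Conversely, $F(x_n)$ never enters \eqref{eq:sigma}, so we may assume $F(x_n)=1$. We then set $Pr(\rhd_i)=F(x_{i+1})-F(x_i)$, with $F(x_0)=0$.

(b) By (a), $\sigma$ is a mixture of rankings, hence regular. The minimum is attained by the triple made of $x$ and its two neighbors in $A$. If $x$ is first or last in $A$, it is attained by any triple in $A$ containing $x$.

(c) This follows directly from \eqref{eq:sigma}.\qed

\proofof{Theorem~\ref{thm:char}}
We first establish a quantitative statement, which also yields Theorem~\ref{thm:stable}.

\begin{proposition}\label{prop:main}
If $\rho$ is defined on a rich domain, some graded order on $X$ generates a choice that is within $29\,\delta(\rho)$ of $\rho$ on all pairs and triples.
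\end{proposition}

Write $\delta=\delta(\rho)$. The claim is trivial if $\delta\geq1/29$, so assume $0\leq\delta<1/29$. A \emph{fit} of a set $Z$ with at most four items is a graded order on $Z$ whose generated choice is within $\delta$ of $\rho$ on the pairs and triples in $Z$. Every such $Z$ has a fit, and restrictions of fits are fits. We use repeatedly that
\begin{equation}\label{eq:basic}
\text{if $x$ precedes $y$ in a fit, then the grade of $x$ is within $\delta$ of $p(x,y)$.}
\end{equation}
Call a pair $uw$ \emph{mixed} if $\mu(u,w)>5\delta$.

\begin{lemma}\label{lem:between}
Let $uw$ be mixed. If $x$ lies between $u$ and $w$ in one fit, it does so in every fit containing these three items.
\end{lemma}

\begin{proof}
Let $\tau$ be generated by the first fit, and $\tau'$ by a fit in which another of the three items, say $u$, is in the middle. Lemma~\ref{lem:graded}(c) gives $[wux]_\tau=0$ and $[wux]_{\tau'}=\tau'(w,wu)$, whichever way the two fits are oriented. Hence
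\[
p(w,u)-3\delta\leq[wux]_\rho\leq2\delta,
\]
which contradicts $\mu(u,w)>5\delta$.
\end{proof}

Say that $x\in Y$ is \emph{dominated in $Y$} if $p(x,y)\leq13\delta$ for all $y\in Y\setminus x$.

\begin{lemma}\label{lem:partner}
Let $|Y|\geq2$, and assume that no item is dominated in $Y$. Then for each $y\in Y$ there is $z\in Y\setminus y$ with $\mu(y,z)>11\delta$.
\end{lemma}

\begin{proof}
Suppose that this fails for $y$. Let $E=\{z\in Y\setminus y:p(z,y)\leq11\delta\}$. Every $w\in Y\setminus(E\cup\{y\})$ satisfies $p(y,w)\leq11\delta$. Since $y$ is not dominated, $E$ is nonempty.

Take distinct $z,z'\in E$ and a fit of $\{y,z,z'\}$. If $z$ or $z'$ is first, its grade is at most $12\delta$. If $y$ is first, its grade is at least $1-12\delta$, and so are the other grades. In both cases $\mu(z,z')\leq13\delta$. As $26\delta<1$, the relation $p(z,z')\leq13\delta$ is a tournament on $E$. It has no cycle of length three. Indeed, the first item in a fit of such a cycle would have a grade both at most $14\delta$ and at least $1-14\delta$. So the tournament is transitive, and some $z^*\in E$ satisfies $p(z^*,z)\leq13\delta$ for all $z\in E\setminus z^*$.

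Now take $w\in Y\setminus(E\cup\{y\})$ and a fit of $\{z^*,y,w\}$. The item $y$ is not first, since its grade would be both at most $12\delta$ and at least $1-12\delta$. If $z^*$ is first, its grade is at most $12\delta$. If $w$ is first, its grade is at least $1-12\delta$. Either way $p(z^*,w)\leq13\delta$. Since also $p(z^*,y)\leq11\delta$, the item $z^*$ is dominated in $Y$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:core}
Let $|Y|\geq2$, and assume that no item is dominated in $Y$. There is a graded order $(\rhd,F)$ on $Y$ such that
\begin{enumerate}[\rm(a)]
\item each triple $x\rhd y\rhd z$ in $Y$ has a fit with $y$ in the middle;
\item $|F(x)-p(x,y)|\leq8\delta$ whenever $x\rhd y$.
\end{enumerate}
\end{lemma}

\begin{proof}
All items in this proof belong to $Y$. By Lemma~\ref{lem:partner}, fix $a,b$ with $\mu(a,b)>11\delta$. In any fit containing both, the earlier of the two has a grade strictly between $10\delta$ and $1-10\delta$.

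\medskip\noindent\emph{Step 1. In a fit containing $a$ and $b$, the first item $f$ satisfies $\mu(f,g)>7\delta$ for every other item $g$ of the fit.}

The grade of $f$ is below $1-10\delta$. By \eqref{eq:basic}, it is enough to show that it exceeds $8\delta$. Suppose that it does not. Then $f\notin\{a,b\}$, and $p(f,a),p(f,b)\leq9\delta$. Lemma~\ref{lem:partner} gives $z$ with $\mu(f,z)>11\delta$, and necessarily $z\notin\{a,b\}$.

Take a fit of $\{a,b,f,z\}$, and let $h$ be the earliest of $a,b,f$ in it. If $h\in\{a,b\}$, its grade is at least $p(h,f)-\delta\geq1-10\delta$, which is impossible. So $h=f$, and the grade of $f$ in this fit is at most $10\delta$. The earlier of $f$ and $z$ then has grade at most $10\delta$. This gives $\mu(f,z)\leq11\delta$, a contradiction.

\medskip
For a mixed pair $uw$, let $I(u,w)$ consist of $u$, $w$, and the items of $Y$ lying between them in some fit. By Lemma~\ref{lem:between}, the choice of the fit is irrelevant. We have
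\begin{equation}\label{eq:nest}
uv\text{ and }uw\text{ mixed},\quad v\in I(u,w)\quad\Longrightarrow\quad I(u,v)\subseteq I(u,w),
\end{equation}
as one sees from a fit of $\{u,v,w,x\}$ for each $x\in I(u,v)$.

\medskip\noindent\emph{Step 2. There are $\alpha,\beta$ with $\mu(\alpha,\beta)>7\delta$ and $I(\alpha,\beta)=Y$.}

Let
\[
L=\{x\neq b: xb\text{ is mixed},\ a\in I(x,b)\},\qquad R=\{x\neq a: ax\text{ is mixed},\ b\in I(a,x)\}.
\]
Then $a\in L$ and $b\in R$. By Step~1, the two ends of a fit of $\{a,b,x\}$ form a mixed pair. Hence $Y=L\cup I(a,b)\cup R$.

Let $x,y\in L$ be distinct. In a fit of $\{a,b,x,y\}$, both lie on the same side of $b$ as $a$ does. So one of them lies between the other and $b$. By \eqref{eq:nest}, the sets $I(x,b)$ with $x\in L$ form a chain. Its largest member $I(\alpha,b)$, with $\alpha\in L$, contains $L\cup I(a,b)$. Symmetrically, there is $\beta\in R$ with $R\subseteq I(a,\beta)$.

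A fit of $\{\alpha,a,b,\beta\}$ lists these items in the displayed order or in its reverse, where possibly $\alpha=a$ or $\beta=b$. Step~1 gives $\mu(\alpha,\beta)>7\delta$, and $a,b\in I(\alpha,\beta)$. By \eqref{eq:nest}, $I(\alpha,\beta)$ contains $I(\alpha,b)\cup I(a,\beta)=Y$.

\medskip\noindent\emph{Step 3. After exchanging $\alpha$ and $\beta$ if necessary, and setting $q=p(\alpha,\beta)$, we have}
\begin{equation}\label{eq:q}
|p(\alpha,x)-q|\leq2\delta\quad\text{for all }x\neq\alpha.
\end{equation}

Otherwise there are $x,y$ with $|p(\alpha,x)-p(\alpha,\beta)|>2\delta$ and $|p(\beta,y)-p(\beta,\alpha)|>2\delta$. By Step~2, a fit of $\{\alpha,\beta,x,y\}$ begins with $\alpha$ or with $\beta$. Each case contradicts \eqref{eq:basic}.

\medskip\noindent\emph{Step 4. The order.}

By \eqref{eq:q} and Step~2, every pair $\alpha x$ is mixed. Put $\alpha$ first and, for distinct $x,y\neq\alpha$, set $x\rhd y$ if $x\in I(\alpha,y)$. A fit of $\{\alpha,\beta,x,y\}$ has $\alpha$ at one end. So, by Lemma~\ref{lem:between}, exactly one of $x\rhd y$ and $y\rhd x$ holds. The same lemma shows that every fit containing $\alpha$ has $\alpha$ at one end and, read from that end, agrees with $\rhd$. Applying this to the sets $\{\alpha,x,y,z\}$ proves that $\rhd$ is transitive and satisfies (a).

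\medskip\noindent\emph{Step 5. The grades.}

We claim that $x\rhd y\rhd z$ implies
\begin{equation}\label{eq:eight}
|p(x,y)-p(x,z)|\leq8\delta\qquad\text{and}\qquad p(x,y)\leq p(y,z)+8\delta.
\end{equation}
Take a fit of $\{\alpha,x,y,z\}$. If $\alpha$ is first, \eqref{eq:basic} gives both inequalities with $2\delta$ in place of $8\delta$. If $\alpha$ is last, \eqref{eq:basic} and \eqref{eq:q} show that all the other grades are within $3\delta$ of $1-q$. Then $p(x,y)$, $p(x,z)$, and $p(y,z)$ are all within $4\delta$ of $q$, and \eqref{eq:eight} follows again.

Define
\[
M(x)=\max\{p(u,w): u\rhd w,\text{ and }u=x\text{ or }u\rhd x\},\qquad F(x)=\max\{M(x)-8\delta,0\}.
\]
Both functions are nondecreasing along the order. Let $x\rhd y$. By \eqref{eq:eight}, $p(x,w)\leq p(x,y)+8\delta$ whenever $x\rhd w$. If $u\rhd x$ and $u\rhd w$, then $p(u,w)\leq p(u,x)+8\delta\leq p(x,y)+16\delta$. Thus $p(x,y)\leq M(x)\leq p(x,y)+16\delta$, which proves (b).
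\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Starting from $X$, repeatedly remove an item that is dominated in the current set. Stop when the remaining set $Y$ is a singleton or has no dominated item. List the removed items first, in order of removal, with grade $0$. Continue with the graded order on $Y$ given by Lemma~\ref{lem:core}, or with grade $1$ if $Y$ is a singleton. Let $(\rhd,F)$ be the result, and let $\sigma$ be the choice it generates. By the definition of domination and Lemma~\ref{lem:core}(b), $\sigma$ is within $13\delta$ of $\rho$ on all pairs.

Let $T=\{x\rhd y\rhd z\}$. Suppose first that $T\subseteq Y$. Let $\tau$ be generated by a fit of $T$ with $y$ in the middle. Under both $\sigma$ and $\tau$, each of $x$ and $z$ has the same probability in $T$ as in its pair with $y$. On these pairs $\sigma$ and $\tau$ differ by at most $9\delta$. So on $T$ they differ by at most $9\delta$ at $x$ and $z$, and by at most $18\delta$ at $y$. Hence $\sigma$ is within $19\delta$ of $\rho$ on $T$.

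Otherwise, $x$ was removed while $y$ and $z$ were still present. Then $\sigma(x,T)=0$, and $\sigma(u,T)=\sigma(u,yz)$ for $u\in\{y,z\}$. Let $\tau$ be generated by any fit of $T$. By regularity, $\tau(x,T)\leq\tau(x,xy)\leq14\delta$, so $\rho(x,T)\leq15\delta$. The two differences $\tau(u,yz)-\tau(u,T)$ are nonnegative and add up to $\tau(x,T)$. Comparing in turn $\rho(u,T)$, $\tau(u,T)$, $\tau(u,yz)$, $\rho(u,yz)$, and $\sigma(u,yz)$, we obtain
\[
|\rho(u,T)-\sigma(u,T)|\leq\delta+14\delta+\delta+13\delta=29\delta.\qedhere
\]
\end{proof}

We can now prove the theorem. The implication (i)$\Rightarrow$(ii) follows from Lemma~\ref{lem:graded}, by restriction.

\medskip\noindent(ii)$\Rightarrow$(i). Here $\delta(\rho)=0$. By Proposition~\ref{prop:main}, some compromise-based RUM $\sigma$ agrees with $\rho$ on all pairs and triples. If $x\in A\in\D$ and $|A|\geq4$, regularity and Lemma~\ref{lem:graded}(b) give
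\[
\rho(x,A)\leq\min_{x\in T\subseteq A,\ |T|=3}\rho(x,T)=\sigma(x,A).
\]
Both sides add up to one over $x\in A$, so equality holds.

\medskip\noindent(i)$\Rightarrow$(iii). Regularity is in Lemma~\ref{lem:graded}(b). Let $A=\{a_1\rhd\dots\rhd a_m\}$, with $m\in\{3,4\}$. By \eqref{eq:sigma}, $a_1$ is an anchor of $A$, and $a_2$ is both an heir of $a_1$ and an anchor of $A\setminus a_1$. It therefore suffices to show that every anchor $a_j$ is first in some graded order generating the same choices on the submenus of $A$.

If $j=m$, the numbers $p(a_m,a_i)=1-F(a_i)$ coincide for $i<m$. So $F$ equals a constant $c$ on $A\setminus a_m$. Each nonsingleton submenu gives $c$ to its first item and $1-c$ to its last. The reverse order, with constant grade $1-c$, generates the same choices.

If $1<j<m$, compare the menus $a_{j-1}a_j$, $a_ja_{j+1}$, and $A$ to get
\[
1-F(a_{j-1})=F(a_j)=F(a_j)-F(a_{j-1}).
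\]
Thus $F(a_{j-1})=0$ and $F(a_j)=1$. The choices within $A$ maximize the single ranking $a_j,\dots,a_m,a_{j-1},\dots,a_1$. They are generated by this ranking with constant grade $1$.

\medskip\noindent(iii)$\Rightarrow$(ii). Let $A$ have four items. By anchoring and two applications of succession, we can label them $x,y,z,w$ so that $x$ is an anchor of $A$, $y$ is an heir of $x$ in $A$ and an anchor of $yzw$, and $z$ is an heir of $y$ in $yzw$. Order them as $x\rhd y\rhd z\rhd w$. We claim that every triple $r\rhd s\rhd t$ satisfies
\begin{equation}\label{eq:triple}
p(r,s)=p(r,t)=\rho(r,rst),\qquad p(t,s)=\rho(t,rst).
\end{equation}
The first two equalities hold because $r$ is $x$ or $y$. The last holds for $xyz$, $xyw$, and $yzw$, because there $s$ receives the whole probability of $r$. For $xzw$, note that $y$ receives the whole probability of $x$ in $A$, so regularity gives $\rho(w,A)=\rho(w,yzw)$. Therefore
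\[
p(w,z)=\rho(w,yzw)=\rho(w,A)\leq\rho(w,xzw)\leq p(w,z),
\]
and the claim follows.

Set $F(u)=p(u,w)$ for $u\neq w$, and $F(w)=1$. By \eqref{eq:triple}, $p(r,s)=F(r)$ whenever $r\rhd s$, and each triple $r\rhd s\rhd t$ has probabilities $F(r)$, $F(s)-F(r)$, and $1-F(s)$. These are nonnegative, so $(\rhd,F)$ is a graded order. It generates the choices from the pairs and triples in $A$.\qed

\proofof{Theorem~\ref{thm:stable}}
Restricting a best fit to four items gives $\delta(\rho)\leq d(\rho)$. A minimum of numbers moves by no more than the largest change in those numbers. So Lemma~\ref{lem:graded}(b), applied to a best fit, gives $\gamma(\rho)\leq2d(\rho)$.

For the upper bound, take $\sigma$ from Proposition~\ref{prop:main}. Let $x\in A\in\D$ with $|A|\geq4$, and let $T$ range over the triples with $x\in T\subseteq A$. By Lemma~\ref{lem:graded}(b),
\[
|\rho(x,A)-\sigma(x,A)|\leq\gamma(\rho)+\big|\min_T\rho(x,T)-\min_T\sigma(x,T)\big|\leq\gamma(\rho)+29\,\delta(\rho).
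\]
The smaller menus are covered by the proposition itself.\qed

\proofof{Theorem~\ref{thm:id}}
Let $(\rhd,F)$ generate the approximating choice $\sigma$. By symmetry, assume $a\rhd b$. We show that $\rhd$ equals $\rhd^{ab}$. Since $|F(a)-p(a,b)|\leq\eps$, we have $4\eps<F(a)<1-4\eps$. Moreover, $|[xyz]_\rho-[xyz]_\sigma|\leq2\eps$ for all distinct $x,y,z$. We use Lemma~\ref{lem:graded}(c) throughout.

If $x\rhd a$, then $[bax]_\sigma=1-F(a)$, and so $[bax]_\rho\geq p(b,a)-3\eps>\frac25p(b,a)$. If $a\rhd x$ and $x\neq b$, then $[bax]_\sigma=0$, and so $[bax]_\rho\leq2\eps<\frac25p(b,a)$. Thus $U$ and $W$ consist of the items before and after $a$, respectively.

If $x\rhd y$ in $U$, then $[byx]_\sigma-[bxy]_\sigma=1-F(y)\geq1-F(a)>4\eps$. If $x\rhd y$ in $W$, then $[axy]_\sigma-[ayx]_\sigma=F(a)>4\eps$. In both cases the difference remains positive under $\rho$.\qed

\proofof{Corollary~\ref{cor:alg}}
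For a fixed order, \eqref{eq:sigma} is affine in $F$. So the best grades, for either distance, solve a linear program of polynomial size. Let $ab$ maximize $\mu$. Consider $\rhd^{ab}$, $\rhd^{ba}$, and the majority relation defined by $p(x,y)>1/2$. Solve the program for those of the three that are linear orders, and for one arbitrary linear order. Return the best solution.

Let $(\rhd,F)$ attain the minimum distance $\eps$, with $x_1\rhd\dots\rhd x_n$ and $F(x_n)=1$. For either distance, each choice probability is fitted within $\eps$. If $\mu(a,b)>5\eps$, Theorem~\ref{thm:id} shows that the output is optimal. If $\eps\geq1/13$, any output is within $13\eps$.

In the remaining case, $\eps<1/13$ and $\mu\leq5\eps$ on all pairs. Each grade is then at most $6\eps$ or at least $1-6\eps$. Let $j$ be the least index with $F(x_j)\geq1-6\eps$. The compromise $\rhd_{j-1}$ has weight at least $1-12\eps$. Hence maximizing $\rhd_{j-1}$ yields a choice within $13\eps$ of $\rho$, for either distance.

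It remains to check that $\rhd_{j-1}$ is the majority relation. Let $h<l$. If $h<j$, then $p(x_h,x_l)\leq7\eps<1-5\eps$, which forces $p(x_h,x_l)\leq5\eps<1/2$. If $h\geq j$, the symmetric argument gives $p(x_h,x_l)>1/2$. These are exactly the comparisons made by $\rhd_{j-1}$.\qed

\proofof{Theorem~\ref{thm:limits}}
An instance of the \emph{betweenness problem} is a finite set with a list of constraints of the form ``$y$ lies between $x$ and $z$''. Deciding whether some linear order satisfies them all is NP-complete \citep{Opatrny}.

\medskip\noindent(a) The problem is in NP, since for a given order the existence of suitable grades is a linear feasibility problem. Take a betweenness instance. We may assume that no triple is assigned two different middle items, since otherwise the answer is plainly negative. Split every pair evenly. For each constraint, observe its triple, with probability $0$ on the prescribed middle item and $1/2$ on the others.

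An order satisfying the constraints generates these data with $F\equiv1/2$. Conversely, if $(\rhd,F)$ generates them, the pairs force $F=1/2$ on all items but the last. Then the item with probability $0$ in a triple is its middle item, so $\rhd$ satisfies the constraints.

\medskip
For (b) and (c), write $(x|yz)$ for the constraint that $y$ and $z$ lie on the same side of $x$. A system of such constraints is \emph{simple} if each triple carries at most one of them. We need three constructions.

\emph{Subdivision.} Fix $\ell\geq1$. For each constraint $(x|yz)$, add $\ell$ new items $w_1,\dots,w_\ell$, and replace the constraint with the chain
\[
(x|yw_1),\ (x|w_1w_2),\ \dots,\ (x|w_\ell z).
\]
The new system is simple. It is satisfiable if and only if the old one is: the chain implies $(x|yz)$, and conversely the new items can be inserted next to $y$.

\emph{Powers.} Given a simple system on $V$ and $r\geq1$, define a system on $V^r$ as follows. Impose $(u|vw)$ if, for some $i$, the three vectors agree in their first $i-1$ coordinates and $(u_i|v_iw_i)$ is a constraint on $V$. This system is simple. Suppose that, for each coordinate projection of a set $S\subseteq V^r$, the constraints inside that projection are satisfiable. The lexicographic product of satisfying orders then satisfies all the constraints inside $S$.

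\emph{Data.} On $V^r$, split every pair evenly. If a triple carries $(u|vw)$, give $2/3$ to $u$ and $1/6$ to each of $v$ and $w$. In any other triple give $1/3$ to each item. Call this choice $\rho$. It has two properties.
\begin{enumerate}[\rm(1)]
\item If the constraints inside $S\subseteq V^r$ are satisfiable, the restriction of $\rho$ to $S$ is within $1/3$ of a compromise-based RUM.
\item If the system on $V$ is unsatisfiable, then $d(\rho)\geq2/3-1/r$.
\end{enumerate}
For (1), take a satisfying order with $F\equiv1/2$. It matches all pairs, and gives probabilities $(1/2,0,1/2)$ to each triple. An item observed with probability $2/3$ is never in the middle, so every error is at most $1/3$.

For (2), call $\{u^v:v\in V\}\subseteq V^r$ a \emph{copy} of $V$ if, for some $i$, its members agree in their first $i-1$ coordinates and $u^v_i=v$ for all $v$. Every coloring of $V^r$ with at most $r$ colors has a monochromatic copy. This is clear for $r=1$. For $r>1$, fix a color. If it occurs in every block $\{v\}\times V^{r-1}$, we obtain a copy with $i=1$. Otherwise some block uses at most $r-1$ colors, and induction applies to it.

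Now let $(\rhd,F)$ be any graded order on $V^r$. Divide $[0,1]$ into $r$ intervals of length $1/r$, and color each item by the interval containing its grade. A monochromatic copy carries all the constraints of $V$, so $\rhd$ violates one of them, say $(u|vw)$. Then $u$ is the middle item of its triple, and \eqref{eq:sigma} gives it probability at most $1/r$. Its observed probability is $2/3$, which proves (2).

\medskip\noindent(b) The constraint ``$y$ lies between $x$ and $z$'' is the conjunction of $(x|yz)$ and $(z|xy)$. Rewrite a betweenness instance in this way, subdivide with $\ell=1$, and take the power with $r=\lceil1/\eps\rceil$. For fixed $\eps$ this takes polynomial time. By (1) and (2), satisfiable instances give $d(\rho)\leq1/3$, and unsatisfiable ones give $d(\rho)\geq2/3-\eps$.

\medskip\noindent(c) Start from the unsatisfiable system $(x|yz)$, $(y|xz)$, $(z|xy)$, and subdivide with $\ell=k$ to obtain $V$. A set of at most $k$ items misses one of the $3k$ new items. By symmetry, let it be the item $w_i$ of the chain replacing $(x|yz)$. List
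\[
w_1,\dots,w_{i-1},\ y,\ x,\ z,\ w_{i+1},\dots,w_k,
\]
and insert the new items of the other two chains between $y$ and $x$. This order satisfies every constraint not involving $w_i$. So the constraints inside any set of at most $k$ items of $V$ are satisfiable, and the same follows for $V^r$. Taking $r=\lceil1/\eps\rceil$ and applying (1) and (2) completes the proof.\qed

\begin{thebibliography}{9}

\bibitem[Apesteguia et~al.(2017)]{ABL}
Apesteguia, J., Ballester, M.~A., and Lu, J. (2017). Single-crossing random utility models. \emph{Econometrica} 85, 661--674.

\bibitem[Ballester and Haeringer(2011)]{BH}
Ballester, M.~A., and Haeringer, G. (2011). A characterization of the single-peaked domain. \emph{Social Choice and Welfare} 36, 305--322.

\bibitem[Block and Marschak(1960)]{BM}
Block, H.~D., and Marschak, J. (1960). Random orderings and stochastic theories of responses. In I.~Olkin et al. (eds.), \emph{Contributions to Probability and Statistics}, 97--132. Stanford University Press.

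\bibitem[Bredereck et~al.(2013)]{BCW}
Bredereck, R., Chen, J., and Woeginger, G.~J. (2013). A characterization of the single-crossing domain. \emph{Social Choice and Welfare} 41, 989--998.

\bibitem[Chepoi and Seston(2011)]{CS}
Chepoi, V., and Seston, M. (2011). Seriation in the presence of errors: a factor 16 approximation algorithm for $l_\infty$-fitting Robinson structures to distances. \emph{Algorithmica} 59, 521--568.

\bibitem[Hoeffding(1963)]{Hoeffding}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58, 13--30.

\bibitem[Opatrny(1979)]{Opatrny}
Opatrny, J. (1979). Total ordering problem. \emph{SIAM Journal on Computing} 8, 111--114.

\bibitem[Petralia(2024)]{Petralia}
Petralia, A.~E. (2024). Compromise-based Random Utility Models. arXiv preprint, first posted August 2024.

\bibitem[Valkanova(2024)]{Valkanova}
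Valkanova, K. (2024). Revealed preference domains from random choice. \emph{Games and Economic Behavior} 147, 288--304.

\end{thebibliography}

\end{document}
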